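# REPLICATION AND OPTIMAL PARTITIONING OF GFLOWNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subgraph Asynchronous Learning (SAL) distributes the training of a Generative Flow Network by cutting its state graph at depth $D$ and giving each of $m$ workers everything below a share of the cut. The resulting pieces, called leaves, may overlap. We ask how small they can be made. For objects assembled from $T$ parts in any order, such as sets and spanning trees, we prove that every partition into small leaves copies the average terminal state at least $T-D+1-o(T)$ times. A simple rule makes at most $T-D+1$ copies. In the range where this rule is optimal, previous counting arguments force only $T/D$ copies. We also show that, for a cut at half depth, any partition among $o(T)$ workers leaves one of them with almost all terminal states. For set generation, we determine the number of workers needed for a given leaf size up to polylogarithmic factors. The main tool is a dimension-free inequality: after slight thinning, a rare monotone property can be destroyed by about one deletion on average.

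## 1 INTRODUCTION

Generative Flow Networks (GFlowNets, Bengio et al., 2021) sample compositional objects by building them one part at a time, and their state graphs quickly become too large for one model to explore. To address this, da Silva et al. (2025) introduced SAL. A *root* model takes the first $D$ steps, and one of $m$ independently trained *leaf* models completes the object. Each model should then face both shorter trajectories and a smaller graph.

The first benefit is automatic, but the second is not. A leaf must contain every descendant of its sources, and a set of size $T$ has $\binom TD$ ancestors at depth $D$, each of which may send it to a different leaf. Da Silva et al. note that leaves can overlap, and they leave the design of good partitions open. This raises a basic question: *how much of the overlap is unavoidable?*

We show that the two benefits are in conflict. Asymptotically, each step moved from the root to the leaves costs one more copy of the terminal space. Our contributions are as follows.

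1. We prove that, for a cut at half depth, order $T$ workers are needed before the largest leaf shrinks appreciably (Section 4).
2. We show that the optimal number of copies is asymptotically $T-D+1$, and we obtain the optimal leaf size with its leading constant (Section 5.1).
3. For set generation, we extend the analysis to arbitrarily many workers (Section 5.2).
4. We observe that a simple action mask removes the overlap (Section 6).

The lower bounds hold for every partition, including those that depend on the reward or cannot be computed efficiently. Proofs and a fuller account of earlier work are in the supplement.

## 2 PRELIMINARIES

**Notations and terminology.** We write $[W]=\{1,\dots,W\}$. Logarithms are natural, and $c,C$ denote positive absolute constants. For a random variable $G\ge0$, let $\operatorname{Ent}G=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$.

**State graphs.** The terminal states form a family $\mathcal X$ of $T$-subsets of $[W]$. The states are all subsets of members of $\mathcal X$, and a transition inserts one element. In *set generation*, $\mathcal X$ consists of all $T$-subsets. In *any-order sequence generation*, the elements are position–letter pairs, and a terminal state has one pair per position. In both cases, and for spanning trees, $\mathcal X$ is the set of bases of a matroid.

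**Measures.** We measure subsets of $\mathcal X$ by a distribution $\pi$ with support $\mathcal X$, which may be the uniform distribution or the normalized reward. A distribution $\pi_0$ is *strongly log-concave* if $\sum_x\pi_0(x)\prod_{w\in x}z_w$ and all its nonzero partial derivatives are log-concave at $z=\mathbf 1$. Throughout, we assume that some strongly log-concave $\pi_0$ with support $\mathcal X$ satisfies

$$\max_{\mathcal X}\pi/\pi_0\le\Lambda\min_{\mathcal X}\pi/\pi_0 .$$

On the bases of any matroid, $\Lambda=1$ is valid for the uniform distribution and for every additive log-reward $\pi(x)\propto\exp\sum_{w\in x}u(w)$ (Anari et al., 2019; Brändén & Huh, 2020). This covers the set generation tasks of da Silva et al. (2025). We put $q=\max_w\pi(\{x:w\in x\})$.

**Fixed-horizon partitions.** Fix $1\le D\le T$. A *fixed-horizon partition* (FHP) splits the states of size $D$ into possibly empty classes $\mathcal I_1,\dots,\mathcal I_m$. Leaf $j$ consists of $\mathcal I_j$ and its descendants, and $\mathcal X_j$ is its set of terminal states. We write

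$$h=T-D+1$$

for the number of states on a trajectory within a leaf.

**Definition 2.1** (Load and replication). The *load* of leaf $j$ is $\ell_j=\pi(\mathcal X_j)$. The *replication* of the FHP is $r=\sum_j\ell_j$, the expected number of leaves containing a sample from $\pi$. We let $\ell^\star(m)$ be the least possible value of $\max_j\ell_j$ with $m$ leaves, and $m^\star(\ell)$ the least $m$ with $\ell^\star(m)\le\ell$.

## 3 OVERVIEW OF OUR RESULTS

**What counting gives.** The standard way to bound replication is to estimate how many sources one leaf of a given size can hold, and then count (Afrati et al., 2013). For uniform sequences over $d$ letters and loads at most $\ell$, Afrati et al. (2015, Corollary 4.4) obtain in this way, in our notation,

$$r\ge\binom{T}{T-D}\Big/\binom{T-\log_d(1/\ell)}{T-D}. \tag{1}$$

For $\ell\ge1/d$, the right-hand side is at most $T/D$, which equals $2$ for a cut at half depth. We prove that the true value for such a cut is $(1+o(1))(T/2+1)$ as $\ell\to0$ in this range.

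**From counting to deleting.** Let $Y^j(s)$ be the least number of elements whose deletion from a state $s$ leaves no member of $\mathcal I_j$ inside it. Performing these deletions for every $j$ leaves a set with no $D$-subset at all. Hence

$$\sum_{j=1}^mY^j(s)\ge|s|-D+1. \tag{2}$$

A terminal state $x$ belongs to leaf $j$ exactly when $Y^j(x)\ge1$. If one deletion always sufficed, (2) would give $r\ge h$. In general, however, $Y^j$ can be large. We show that this excess nearly disappears when $x$ is replaced by a slightly smaller random subset of itself (Lemma B.2).

## 4 WHEN DOES SAL NOT DIVIDE?

**A leaf that contains everything.** For set generation, da Silva et al. (2025, Equation 19) assign a $D$-set to a leaf by reading its first $D$ membership bits as an integer modulo $m$. All $D$-sets disjoint from $[D]$ go to the first leaf. If $T\ge2D$, every terminal state contains such a set, so $\mathcal X_1=\mathcal X$ for every $m$. With few workers, no other rule does much better.

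**Theorem 4.1** (Few workers). *Every FHP satisfies*

$$\sum_{j=1}^m\log\frac1{1-\ell_j}\ge\frac{h^2}{3\Lambda T}.\qquad\text{In particular,}\qquad \ell^\star(m)\ge1-\exp\Big(-\frac{h^2}{3\Lambda Tm}\Big).$$

Consider the task of generating $50$-subsets of $[100]$, cut at $D=25$. With two workers, one of them receives more than $89\%$ of the terminal states. At least seven workers are needed to bring every leaf down to one half.

**Tightness.** Take uniform set generation with $W\ge4T$, and let $m\ge2$ divide $W$. Split $[W]$ into $m$ equal blocks and assign each source to the block of its least element. Leaf $j$ omits every terminal state that misses block $j$, so

$$1-\ell_j\ge(1-2T/W)^{W/m}\ge16^{-T/m}.$$

Thus $1-\ell^\star(m)=e^{-\Theta(T/m)}$ in this setting whenever $D\le T/2$.

## 5 REPLICATION BOUNDS FOR FIXED-HORIZON PARTITIONS

We now consider partitions with enough workers to make every leaf small.

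### 5.1 A SHARP LAW FOR SMALL LEAVES

**Theorem 5.1** (Replication law). *Let $L\ge10$. Every FHP whose loads are all at most $e^{-L}$ satisfies*

$$r\ge T-D+1-200\,\Lambda T\,\frac{(\log L)^2}{L}.$$

The bound is independent of $W$ and $m$, and $\Lambda$ enters only the error term. Its leading term is attained by a *least-element rule*: split $[W]$ into blocks $B_1,\dots,B_m$, and put $s$ in $\mathcal I_j$ when $\min s\in B_j$. This is the idea behind prefix filtering in databases (Chaudhuri et al., 2006).

**Proposition 5.2** (Least-element rule). *Under a least-element rule, each terminal state lies in at most $h$ leaves. The blocks can be chosen so that $\max_j\ell_j\le h/m+q$.*

**Corollary 5.3** (Optimal load). *Along any sequence of instances with $\Lambda$ and $T/h$ bounded, $m/T\to\infty$, and $mq/T\to0$,*

$$\ell^\star(m)=(1+o(1))\,\frac{T-D+1}{m}.$$

For set generation with log-utilities in $[0,1]$, swapping two elements shows that their marginals differ by a factor of at most $e$. Hence $q\le eT/W$, and the corollary covers $T\ll m\ll W$. With a cut at half depth and large $T$, the best partition shrinks the terminal space by a factor of about $2m/T$, compared with the ideal factor $m$.

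### 5.2 SCALING WITH THE NUMBER OF WORKERS

Once the workers outnumber the elements, a least-element rule can no longer use them all. We describe what happens next for uniform set generation. Let $q_k=\binom Tk/\binom Wk$ be the fraction of terminal states that contain a given $k$-set.

**Theorem 5.4** (All scales). *Consider uniform set generation with $2D\le T\le W/2$. If $1\le k\le D$ and $q_k\le\ell\le q_{k-1}/2$, then*

$$\frac ck\cdot D\,\frac{\binom Tk}{\binom Dk}\;\le\;\ell\,m^\star(\ell)\;\le\;Ck\log(2k)\cdot D\,\frac{\binom Tk}{\binom Dk}.$$

A nonempty leaf has load at least $q_D$, and $q_k\le q_{k-1}/2$. Every feasible load is therefore within a factor of two of one covered by the theorem. Since $k\le\log_2(1/\ell)$, the two bounds differ by a factor polylogarithmic in $1/\ell$. For fixed $k$, they differ by a constant.

The set benchmarks for SAL in da Silva et al. (2025) have $W=2T$. There, the theorem takes a simple form.

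**Corollary 5.5** (Square-root law). *Consider uniform set generation with $W=2T=4D$. For $2^{-\sqrt T/2}\le\ell\le1/2$ and $L=\log(1/\ell)$,*

$$\frac{c}{L}\cdot\frac T{\ell^2}\le m^\star(\ell)\le CL\log(2+L)\cdot\frac T{\ell^2}.$$

In this range, $m$ workers can shrink the terminal space by a factor of $\sqrt{m/T}$ and no more, up to logarithmic factors.

## 6 PRUNE AND CONQUER: REMOVING THE OVERLAP

Our lower bounds rule out a remedy through better assignment functions. They also apply to Recursive SAL, whose last layer is an FHP. We can, however, change the graph. Call a trajectory *anchored* if it inserts the least element of its terminal state first. The *anchored graph* retains the states and edges that lie on anchored trajectories.

**Proposition 6.1** (Anchoring). *The anchored graph has the same terminal states as the original graph. On it, every least-element rule has $r=1$, and the blocks can be chosen so that $\max_j\ell_j\le1/m+q$.*

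For set generation, the first action must select an element at most $W-T+1$, and later actions must select elements larger than the first. The remaining $T-1$ insertions can still occur in any order. SAL then runs unchanged on the pruned graph, with the same target. This is an instance of using masks to obtain disjoint terminal sets, as da Silva et al. (2026) do for mixtures of GFlowNets. Corollary 5.3 quantifies the benefit: if also $mq\to0$, anchoring improves on the best unpruned partition by a factor of $(1+o(1))h$.

## 7 CONCLUSIONS

**Discussion.** On matroid state graphs, SAL pays for shorter root trajectories with overlapping leaves. We identified the asymptotic price, an assignment rule that attains it, and a mask that avoids it.

**Future works and limitations.** Load measures what a leaf can reach. A neural leaf model need not visit all of those states, so our bounds are not running-time bounds and do not conflict with the reported empirical gains of SAL. The constant in Theorem 5.1 is large, and Theorem 4.1 is the more useful bound at practical sizes. We have not determined the optimal error term in Theorem 5.1, and a gap of order $k^2\log(2k)$ remains in Theorem 5.4. Multisets and hypergrids fall outside our assumptions.

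# Supplementary Material

## A BACKGROUND AND RELATED WORKS

### A.1 RESULTS USED IN THE PROOFS

Draw $X\sim\pi$, order its elements uniformly at random, and let $S_t$ be the set of the first $t$ elements. We use three known results.

**Entropy contraction** (Cryan et al., 2021, Lemma 11). If $\pi$ is strongly log-concave, then for $g\ge0$ and $1\le t\le T$,

$$\operatorname{Ent}\mathbb E[g(S_t)\mid S_{t-1}]\le(1-1/t)\operatorname{Ent}g(S_t). \tag{3}$$

**Log-Sobolev inequality on a slice** (Lee & Yau, 1998; constant from Salez, 2021, Theorem 5). Let $S$ be a uniform $t$-subset of $[W]$, with $1\le t\le W/2$. Obtain $S'$ by exchanging a uniform element of $S$ for a uniform non-element. For every real function $g$,

$$\operatorname{Ent}\big[g(S)^2\big]\le3t\log(W/t)\,\mathbb E\big[(g(S)-g(S'))^2\big]. \tag{4}$$

**Kruskal–Katona theorem.** Among families of $t$-subsets of $[W]$ of a given size, an initial segment of the lexicographic order has the fewest supersets of size $T$.

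### A.2 RELATED WORKS

**Distributed GFlowNets.** Da Silva et al. (2026) place SAL within a general framework for mixtures and show that conditioning on general strata is NP-complete. Younis et al. (2026) and Dall'Antonia et al. (2026) divide the target using a shared classifier. We know of no earlier lower bound on the overlap of SAL's leaves.

**Replication in databases.** The closest work is Afrati et al. (2015). Their problem of assigning the marginals of a data cube to reducers is equivalent to choosing an FHP for any-order sequences. They prove (1) and give upper bounds from covering designs. One such design assigns a source according to its first filled position and the letter there. It has loads at most $1/d$ and replication at most $h$, and Theorem 5.1 shows that it is asymptotically optimal when $d\to\infty$ and $T/h$ is bounded. The exponential dependence on $k$ in Theorem 5.4 is familiar from set similarity search (Christiani & Pagh, 2017; Ahle, 2017). The additional factor $D/k$ in our lower bound goes beyond the volume argument.

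**Turán systems.** A Turán $(W,D,k)$-system is a family of $k$-sets such that every $D$-set contains one of them. Each system gives an FHP with loads at most $q_k$. For these special FHPs, the lower bound in Theorem 5.4 is, up to a constant, that of de Caen (1983); see arXiv:2612.38780 for a recent improvement. Our bound allows arbitrary leaves, which need not be generated by small sets. The construction in Lemma B.4 combines standard blow-up and block ideas (Frankl & Rödl, 1985; Ahle, 2017; Liu & Pikhurko, 2025), and we claim no novelty for it.

**Techniques.** Inequality (2) is a form of the deletion method (Spencer, 1972). Lemma B.1 is an analogue of Wu's (2000) inequality for Poisson processes, and the proof of Theorem 4.1 adapts Herbst's argument (Boucheron et al., 2013). The step we believe to be new is the dimension-free control of deletion distances across levels, in particular Lemma B.2.

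## B LEMMATA

For a fixed leaf $j$, write $Y_t=Y^j(S_t)$. Inserting an element cannot decrease $Y^j$. It increases $Y^j$ by at most one, since the new element can be deleted. Therefore

$$Y_0=0,\qquad Y_t-Y_{t-1}\in\{0,1\},\qquad\mathbb P(Y_T\ge1)=\ell_j .$$

For $u,v>0$, let $\Psi(u,v)=v\log(v/u)-v+u\ge0$. We use the standard identity $\operatorname{Ent}G=\min_{u>0}\mathbb E\Psi(u,G)$.

**Lemma B.1** (Entropy along a trajectory). *For every positive function $g$ on states and every $1\le t\le T$,*

$$\operatorname{Ent}g(S_t)\le\Lambda T\,\mathbb E\Psi\big(g(S_{t-1}),g(S_t)\big).$$

*Proof.* Suppose first that $\pi=\pi_0$. The chain rule for entropy and (3) give

$$\operatorname{Ent}g(S_t)\le t\,\mathbb E\operatorname{Ent}\big(g(S_t)\mid S_{t-1}\big).$$

Bounding the conditional entropy with the choice $u=g(S_{t-1})$ proves the claim with constant $t$.

In general, $\alpha\pi_0\le\pi\le\Lambda\alpha\pi_0$ for some $\alpha>0$, and the same comparison holds for the laws of $(S_{t-1},S_t)$. Since $\Psi\ge0$,

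$$\operatorname{Ent}_\pi g(S_t)\le\Lambda\alpha\operatorname{Ent}_{\pi_0}g(S_t)\le\Lambda\alpha t\,\mathbb E_{\pi_0}\Psi\le\Lambda t\,\mathbb E_\pi\Psi .\qquad\square$$

**Lemma B.2** (Rare leaves cost one deletion). *Suppose a leaf has load $\ell=e^{-L}$ with $L\ge10$. For every integer $t$ with $0\le t\le T-\lfloor185\Lambda T(\log L)^2/L\rfloor$,*

$$\mathbb EY_t\le(1+2/L)\,\ell .$$

*Proof.* Put $B=2\log L>9/2$. For $0\le i\le T$, define the nondecreasing sequences

$$A_i=\frac{\mathbb P(Y_i\ge1)}\ell\le1,\qquad N_i=\frac{\mathbb E(Y_i-1)_+}\ell,\qquad V_i=N_i+\frac{A_i}{BL}.$$

Since $\mathbb EY_t=\ell(A_t+N_t)$, it suffices to prove $V_t<2/L$. We apply Lemma B.1 to $G=\varphi(Y_i)$, where

$$\varphi(0)=\ell/L^2,\qquad\varphi(1)=1/L^2,\qquad\varphi(y)=(y-1)^2\quad(y\ge2).$$

*Step 1: an upper bound on the entropy.* For $v\ge u$, we have $\Psi(u,v)\le v\log(v/u)$ and $\Psi(u,v)\le(v-u)^2/(2u)$. The first inequality gives

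$$\Psi(\varphi(0),\varphi(1))\le1/L,\qquad\Psi(\varphi(1),\varphi(2))\le B.$$

For $y\ge2$, the second gives

$$\Psi(\varphi(y),\varphi(y+1))\le\frac{(2y-1)^2}{2(y-1)^2}\le\frac92<B .$$

At step $i$, the process jumps from $0$ with probability $\ell(A_i-A_{i-1})$, and from a positive value with probability $\ell(N_i-N_{i-1})$. Hence

$$\operatorname{Ent}G\le\Lambda TB\,\ell\,(V_i-V_{i-1}). \tag{5}$$

*Step 2: a lower bound on the entropy.* We use the variational inequality $\operatorname{Ent}G\ge\mathbb E[G\xi]-\mathbb EG\log\mathbb Ee^\xi$ with $\xi=L\mathbf 1\{Y_i\ge1\}$. Since $\mathbb Ee^\xi\le2$,

$$\operatorname{Ent}G\ge(L-\log2)\,\mathbb E\big[G\mathbf 1\{Y_i\ge1\}\big]-\varphi(0)\log2\ge\frac L2\,\mathbb E\big[(Y_i-1)_+^2\big]-\frac\ell{L^2}.$$

By integrality and Cauchy–Schwarz, $\mathbb E[(Y_i-1)_+^2]\ge\ell\max(N_i,N_i^2)$. Suppose $V_i\ge2/L$. Then $N_i\ge V_i-1/L\ge V_i/2\ge1/L$, and so

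$$\frac{\operatorname{Ent}G}\ell\ge\frac L4\max(N_i,N_i^2)\ge\frac L{32}V_i(1+V_i).$$

Combining this with (5), and setting $\gamma=L/(64\Lambda T\log L)$, we obtain

$$V_i\ge2/L\quad\Longrightarrow\quad V_i-V_{i-1}\ge\gamma V_i(1+V_i). \tag{6}$$

*Step 3: descending through the levels.* If $\gamma\ge1$, then $V_T\ge2/L$ would force $V_{T-1}<0$. Thus $V_t\le V_T<2/L$.

If $\gamma<1$, let $n=\lceil\gamma^{-1}\log_2L\rceil$. Then $n\le2\gamma^{-1}\log_2L\le185\Lambda T(\log L)^2/L$, so $t\le T-n$. Suppose $V_t\ge2/L$. Then (6) applies to every $i>t$ and gives

$$\frac1{V_{i-1}}-\frac1{V_i}\ge\frac{V_i-V_{i-1}}{V_i^2}\ge\gamma\Big(1+\frac1{V_i}\Big).$$

Each step downwards therefore multiplies $1+1/V_i$ by at least $1+\gamma$. Consequently,

$$1+L/2\ge1+1/V_t\ge(1+\gamma)^n\ge2^{\gamma n}\ge L,$$

which contradicts $L\ge10$. $\square$

**Lemma B.3** (Leaves at lower levels). *Under the hypotheses of Theorem 5.4, a leaf of load at most $\ell$ satisfies, for $D\le t\le T$,*

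$$\mathbb P(Y_t\ge1)\le\min\Big\{(t/W)^{k-1},\;3\ell\tbinom tk\big/\tbinom Tk\Big\}.$$

*Proof.* Let $\mathcal F_t(b)$ be the family of $t$-sets that contain $[k-1]$ and meet $\{k,\dots,k+b-1\}$. It is a lexicographic initial segment, and its supersets of size $T$ form $\mathcal F_T(b)$.

Choose the least $b\ge1$ with $\pi(\mathcal F_T(b))>\ell$. It exists because $\ell<q_{k-1}$. By Kruskal–Katona, the leaf has fewer than $|\mathcal F_t(b)|$ states of size $t$. The density of $\mathcal F_t(b)$ is at most $(t/W)^{k-1}$. By a union bound, it is also at most $bq_k\binom tk/\binom Tk$.

It remains to show that $bq_k\le3\ell$. Let $\sigma=q_k/q_{k-1}=(T-k+1)/(W-k+1)$. Given $[k-1]\subseteq X$, the probability that $X$ misses $b-1$ other specified elements is at most $(1-\sigma)^{b-1}$. The minimality of $b$ thus gives

$$1-e^{-(b-1)\sigma}\le\ell/q_{k-1}\le1/2 .$$

Hence $(b-1)\sigma\le2\ell/q_{k-1}$, and $bq_k\le2\ell+q_k\le3\ell$. $\square$

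**Lemma B.4** (Turán systems). *For $1\le k\le D\le W$, there is a Turán $(W,D,k)$-system $\mathcal H$ with*

$$|\mathcal H|\Big/\binom Wk\le CDk\log(2k)\Big/\binom Dk .$$

*Proof.* For $k=1$, take all singletons. For $k\ge2$, set

$$b=\max\{1,\lfloor D/k^2\rfloor\},\qquad z=\lceil D/b\rceil,\qquad\Gamma=\tbinom zk,\qquad N=2k^2\Gamma .$$

Then $k\le z\le2k^2\le N$.

Select each $k$-subset of $[N]$ independently with probability $\min\{1,z\log N/\Gamma\}$. The probability that some $z$-set contains no selected set is at most $\binom Nz N^{-z}\le1/2$. By Markov's inequality, the selected density exceeds $3z\log N/\Gamma$ with probability at most $1/3$. So there is a Turán $(N,z,k)$-system $\mathcal H_0$ of density at most $3z\log N/\Gamma$.

Now give each element of $[W]$ an independent uniform label in $[b]\times[N]$. Put a $k$-set in $\mathcal H$ if its first labels agree and its second labels either contain a repetition or form a member of $\mathcal H_0$. Every $D$-set has $z$ elements with a common first label, and these contain a member of $\mathcal H$. The expected density of $\mathcal H$ is at most

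$$b^{1-k}\Big(\frac{k^2}N+\frac{3z\log N}\Gamma\Big)\le\frac{4bz\log N}{b^k\Gamma}.$$

Here $bz\le2D$ and $\log N\le(k+1)\log(2k^2)$. Finally, $b^k\Gamma\ge\frac12\binom Dk$. This is immediate if $b=1$. Otherwise $z\ge k^2$, so $\Gamma\ge z^k/(2\,k!)$, while $bz\ge D$. $\square$

## C PROOFS

### C.1 PROOF OF THEOREM 4.1

Fix a leaf and $\lambda\in(0,1]$. Let $Z_t=\mathbb Ee^{-\lambda Y_t}$ and $H_t(\lambda)=-\lambda^{-1}\log Z_t$, extended continuously by $H_t(0)=\mathbb EY_t$. Differentiation gives

$$H_t'(\lambda)=-\frac{\operatorname{Ent}e^{-\lambda Y_t}}{\lambda^2Z_t}.$$

Since $\Psi(e^\lambda v,v)=v(e^\lambda-1-\lambda)$, Lemma B.1 yields

$$\operatorname{Ent}e^{-\lambda Y_t}\le\Lambda T\,\frac{e^\lambda-1-\lambda}{e^\lambda-1}\,(Z_{t-1}-Z_t).$$

The increment $\Delta=H_t-H_{t-1}$ lies in $[0,1]$, so convexity gives $Z_{t-1}/Z_t-1=e^{\lambda\Delta}-1\le\Delta(e^\lambda-1)$. Also, $(e^\lambda-1-\lambda)/\lambda^2\le e-2<3/4$. With $K=3\Lambda T/4$, we conclude that

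$$H_t'\ge-K(H_t-H_{t-1}). \tag{7}$$

Now sum over the leaves, and define

$$u_t(\lambda)=\sum_jH^j_t(\lambda)-(t-D+1-K\lambda).$$

We have $u_0\ge0$ everywhere, and $u_t(0)\ge0$ by (2). Inequality (7) gives $u_t'\ge-Ku_t+Ku_{t-1}$. By induction on $t$, the function $e^{K\lambda}u_t$ is nondecreasing and hence nonnegative on $[0,1]$.

Since $\mathbb Ee^{-\lambda Y^j(X)}\ge1-\ell_j$, it follows that

$$\sum_j\log\frac1{1-\ell_j}\ge\lambda\sum_jH_T^j(\lambda)\ge\lambda(h-K\lambda).$$

Taking $\lambda=h/(2K)\le2/3$ gives $h^2/(3\Lambda T)$. $\square$

### C.2 PROOF OF THEOREM 5.1

Let $\varepsilon=185\Lambda(\log L)^2/L$. We may assume $\varepsilon T<h$, since the claim is otherwise trivial. Put $t=T-\lfloor\varepsilon T\rfloor$.

The function $(\log L)^2/L$ is decreasing for $L\ge10$. Lemma B.2 therefore gives $\mathbb EY^j(S_t)\le(1+2/L)\ell_j$ for every nonempty leaf, and empty leaves contribute nothing. By (2),

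$$(1+2/L)\,r\ge t-D+1\ge h-\varepsilon T .$$

Thus $r\ge h-\varepsilon T-2T/L\ge h-200\Lambda T(\log L)^2/L$. $\square$

### C.3 PROOFS OF PROPOSITION 5.2 AND COROLLARY 5.3

An element is the minimum of some $D$-subset of $x$ exactly when it is among the $h$ smallest elements of $x$. So $x$ lies in at most $h$ leaves.

Let $p_w\le q$ be the probability that $w$ is among the $h$ smallest elements of $X$. Then $\sum_wp_w=h$ and $\ell_j\le\sum_{w\in B_j}p_w$. Place the elements one at a time into a block of least current weight. A block weighs at most $h/m$ just before it receives its last element, so its final weight is at most $h/m+q$. This proves the proposition.

Under the hypotheses of the corollary, $h/m+q=(1+o(1))h/m\to0$. The loads of an optimal FHP therefore tend to zero, and Theorem 5.1 gives $m\,\ell^\star(m)\ge r\ge h-o(T)=(1-o(1))h$. $\square$

### C.4 PROOF OF THEOREM 5.4

*Upper bound.* Split the system $\mathcal H$ of Lemma B.4 into as few groups as possible, each with at most $\lfloor\ell/q_k\rfloor$ members. Assign each $D$-set to a group that contains one of its subsets. Every load is at most $\ell$. Since $\lfloor\ell/q_k\rfloor\ge\ell/(2q_k)$,

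$$\ell m\le1+2|\mathcal H|q_k=1+2\tbinom Tk|\mathcal H|\big/\tbinom Wk ,$$

which gives the claim.

*Lower bound for $k=1$.* Here $\ell\le1/2$ and $h\ge T/2$, so Theorem 4.1 gives $2\ell m\ge T/12$.

*Lower bound for $k\ge2$.* Set

$$n=\Big\lfloor\frac{D-k+1}{2k}\Big\rfloor,\qquad a=3e\,\ell\,\tbinom Dk\big/\tbinom Tk .$$

Then $D+2n\le2D\le T$. Considering the cases $D\le3k$ and $D>3k$ separately shows that $n+1\ge D/(3k)$. Moreover,

$$\binom{D+2n}k\Big/\binom Dk\le\Big(1+\frac{2n}{D-k+1}\Big)^k\le e .$$

Fix a leaf of load at most $\ell$, and put $M_t=\mathbb EY_t$. For $D\le t\le D+2n$, Lemma B.3 gives $\mathbb P(Y_t\ge1)\le\min\{a,(t/W)^{k-1}\}$. We claim that

$$M_{D+n}\le144a. \tag{8}$$

If $n=0$, this holds because $Y_D\le1$. So assume $n\ge1$ and $M_{D+n}>0$, and let $D+n<t\le D+2n$. Jensen's inequality and Cauchy–Schwarz give

$$\operatorname{Ent}[Y_t^2]\ge\mathbb E[Y_t^2]\log\frac1{\mathbb P(Y_t\ge1)}\ge\frac{M_t^2}a\,(k-1)\log\frac Wt .$$

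For the sets $S,S'$ in (4), both $(S\cap S',S)$ and $(S\cap S',S')$ have the law of $(S_{t-1},S_t)$. The two increments of $Y^j$ from $S\cap S'$ lie in $\{0,1\}$, so their squared difference is at most their sum. Hence

$$\mathbb E\big[(Y^j(S)-Y^j(S'))^2\big]\le2(M_t-M_{t-1}).$$

Substituting these estimates into (4) and using $t\le2D$, we get $(k-1)M_t^2\le12Da\,(M_t-M_{t-1})$. Therefore

$$\frac1{M_{t-1}}-\frac1{M_t}\ge\frac{k-1}{12Da}.$$

Summing over the $n$ values of $t$ gives $M_{D+n}\le12Da/((k-1)n)$. Since $n\ge(n+1)/2\ge D/(6k)$ and $k\ge2$, this proves (8).

Finally, (2) at level $D+n$ yields $D/(3k)\le n+1\le144ma$. This is the required bound with $c=1/(1296e)$. $\square$

### C.5 PROOF OF COROLLARY 5.5

The range of $\ell$ is nonempty only if $T\ge4$. Let $k$ be least with $q_k\le\ell$. Since $q_i\le2^{-i}$, we have $k-1\le\sqrt T/2\le T/4$, and in particular $k\le D$. For $0\le i<k$,

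$$\frac{q_{i+1}}{q_i}=\frac{T-i}{2T-i}=\tfrac12e^{O(i/T)},\qquad\frac{T-i}{D-i}=2e^{O(i/T)}.$$

As $\sum_{i<k}i/T=O(1)$, each of $\ell$, $q_k$ and $\binom Dk/\binom Tk$ is within a constant factor of $2^{-k}$. The same holds with $k-1$ in place of $k$.

If $k=1$, then $\ell=q_1$ and Theorem 5.4 applies directly. Otherwise, use $m^\star(q_{k-1})\le m^\star(\ell)\le m^\star(q_k)$ and apply the theorem at both ends. $\square$

### C.6 PROOF OF PROPOSITION 6.1

Every terminal state has $(T-1)!$ anchored trajectories, so none is removed. A retained edge out of a nonempty state preserves its minimum. Hence, on the anchored graph, $\mathcal X_j=\{x:\min x\in B_j\}$. These sets partition $\mathcal X$, so $r=1$.

The weights $\mathbb P(\min X=w)$ sum to one and are each at most $q$. The greedy allocation of Section C.3, applied to these weights, gives $\max_j\ell_j\le1/m+q$. $\square$
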